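# Pro-KLShampoo Without a Noise Floor: Tight Complexity of the Practical Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Pro-KLShampoo (Sun and Wei, 2026) takes a Kronecker-preconditioned step on a tracked subspace and a whitened, orthogonalized step on its complement. Its existing guarantee covers an idealized variant, assumes bounded stochastic gradients, and stops at a noise floor. The practical variant, with Nesterov momentum and Newton–Schulz iteration, was left open.

We prove that the practical variant finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ steps, which is the optimal exponent. The result needs only bounded variance and one sample per step. It holds for every Newton–Schulz depth and makes no assumption on the accuracy of the tracked subspace or eigenbases.

We also prove a lower bound for the same algorithm that holds for every step size, momentum, and mixing weight. For an $m\times n$ layer with a large clip threshold $C$, the two bounds agree up to absolute constants. The complexity is
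$$\Theta\big(C^8\sigma^6\Delta_0L_{\rm op}/(mn\,\epsilon^4)\big),$$
where $\sigma^2$ is the variance, $\Delta_0$ the initial gap, and $L_{\rm op}$ the smoothness constant.

## 1 Introduction

Two families of matrix optimizers are now common in language-model training. Shampoo (Gupta et al., 2018) and KL-Shampoo (Lin et al., 2025) whiten the gradient with Kronecker factors. Muon (Jordan et al., 2024) orthogonalizes the momentum. Pro-KLShampoo (Sun and Wei, 2026) does both, on complementary subspaces. Its convergence theorem bounds a weighted gradient norm by $O(T^{-1/2})$ plus a constant proportional to the noise level, so it does not show that the gradient becomes small.

Recent theory for practical Muon (Choudhury et al., 2026; Peng et al., 2026; Zhang and Lin, 2026) does not close this gap. It requires a bounded update whose inner product with the momentum is comparable to the momentum's norm. The subspace step of Pro-KLShampoo is linear in the momentum and has neither property. Moreover, the subspace and the two coupled factors change at every step, driven by the same noise as the momentum.

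Our contributions:

1. **Convergence of the practical algorithm.** We bound the two quantities in the theorem of Sun and Wei, with noise terms that vanish as the momentum coefficient tends to one (Theorem 1). The conditioning factor on the complement improves to its square root, which is the correct order (Claim 1).
2. **The optimal exponent without bounded gradients.** Controlling the coupled eigenvalue recursion gives complexity $O(\epsilon^{-4})$, and $O(\epsilon^{-2})$ without noise, explicit in all parameters (Theorem 2).
3. **A matching lower bound.** Zero-mean noise can drive the algorithm's own preconditioner between its two extremes. As a result, for large $C$, no tuning improves Theorem 2 by more than an absolute constant (Theorem 3 and Corollary 1).

Appendix A discusses related work. Proofs are in Appendices B–D.

## 2 Background

The Frobenius, operator, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_*$, and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$. The weight matrix is $W\in\mathbb R^{m\times n}$ with $m\le n$. The case $m>n$ follows by transposing and absorbing the aspect-ratio factor into the hyperparameters. The subspace rank is $1\le r<n$, and $k=\min(m,n-r)$.

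### 2.1 The practical algorithm

**Orthogonalization.** Let $\phi$ be the $q$-fold composition of Muon's polynomial $3.4445x-4.775x^3+2.0315x^5$. For a compact SVD $X=\sum_is_iu_iv_i^\top$, running $q$ Newton–Schulz steps returns
$$\mathrm{NS}(X)=\sum_i\phi(s_i/\|X\|_F)\,u_iv_i^\top,\qquad \mathrm{NS}(0)=0.$$
We use $q=\infty$ to denote the exact polar factor, for which $\phi\equiv1$.

**State.** We study Algorithm 2 of Sun and Wei. Its state consists of:

- a basis $U\in\mathbb R^{n\times r}$ with orthonormal columns;
- accumulators $L,S$ and orthogonal matrices $Q_L,Q_S$;
- eigenvalue estimates $\lambda_L\in\mathbb R^m$, $\lambda_S\in\mathbb R^r$, and $\mu_\perp$.

The estimates are floored at $c=C^{-2}$ and start at a common value $\lambda_0\ge c$. Put
$$P=I-UU^\top,\qquad A=Q_L\mathrm{Diag}(\lambda_L)^{-1/2}Q_L^\top,\qquad B=Q_S\mathrm{Diag}(\lambda_S)^{-1/2}Q_S^\top .$$

**Update.** Given a stochastic gradient $G_t$, and with $M_{-1}=0$,
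$$M_t=\beta M_{t-1}+G_t,\qquad \hat G_t=G_t+\beta M_t,$$
$$W_{t+1}=W_t-\eta\big[\alpha_{\rm kl}A_t\hat G_tU_tB_tU_t^\top+\mathrm{NS}(A_t\hat G_tP_t)\big].\tag{1}$$

**Statistics.** After the update, form
$$\Delta_L=\tfrac1nG(UB^2U^\top+\mu_\perp^{-1}P)G^\top,\qquad \Delta_S=\tfrac1mU^\top G^\top A^2GU,\qquad \Delta_\mu=\tfrac{\|AGP\|_F^2}{m(n-r)}.$$
The *targets* of $\lambda_L,\lambda_S,\mu_\perp$ are $\mathrm{diag}(Q_L^\top\Delta_LQ_L)$, $\mathrm{diag}(Q_S^\top\Delta_SQ_S)$, and $\Delta_\mu$. With $\beta_2\in(0,1)$, each estimate follows
$$\lambda\leftarrow\max\{c,\ \beta_2\lambda+(1-\beta_2)\cdot\text{target}\}.\tag{2}$$
The accumulators $L,S$ are exponential moving averages of $\Delta_L,\Delta_S$ with coefficient $\beta_2$. The subspace moves to
$$U_+=\mathrm{qr}\big(\beta_2US+\tfrac{1-\beta_2}mG^\top A^2GU\big).$$
With $O=U^\top U_+$, the algorithm sets $S\leftarrow O^\top SO$ and $Q_S\leftarrow O^\top Q_S$. Every $\tau$ steps it refreshes $Q_L\leftarrow\mathrm{qr}(LQ_L)$ and $Q_S\leftarrow\mathrm{qr}(SQ_S)$.

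**Conventions.** The map $\mathrm{qr}$ returns the orthonormal factor, with the triangular factor having nonnegative diagonal. As in the analysis of Sun and Wei, there is one clip threshold, there is no weight decay or damping, and $Q_S$ is kept orthogonal. Appendix C.3 covers the version that does not re-orthonormalize $Q_S$ between refreshes. In their listing, the updates of $\mu_\perp,L,S,U$ read the newly computed eigenvalue estimates. Our proofs allow either the old or the new ones.

### 2.2 Assumptions and the existing guarantee

Write $g_t=\nabla f(W_t)$, and let $\mathcal F_t$ be the history before $G_t$ is drawn. We assume:

1. **(i)** $f(W_0)-\inf f\le\Delta_0$.
2. **(ii)** $\|\nabla f(W)-\nabla f(W')\|_*\le L_{\rm op}\|W-W'\|_{\rm op}$ for all $W,W'$.
3. **(iii)** $\mathbb E[G_t\mid\mathcal F_t]=g_t$ and $\mathbb E[\|G_t-g_t\|_F^2\mid\mathcal F_t]\le\sigma^2$.

Assumption (ii) is the standard form of operator-norm smoothness for momentum methods. The momentum-free analysis of Sun and Wei uses only the quadratic upper bound that (ii) implies, and it additionally assumes $\|G_t\|_{\rm op}\le G_{\max}$. For $\beta=0$ and $q=\infty$, their Theorem 1 gives
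$$\frac1T\sum_{t<T}\mathbb E\Big[\frac{\|g_tP_t\|_*}{C\sqrt\Theta}+\frac{\alpha_{\rm kl}}\Theta\|g_tU_t\|_F^2\Big]\le O(T^{-1/2})+2\sqrt k\,\sigma,\tag{3}$$
where $\Theta\ge C^2G_{\max}^2$ bounds all eigenvalue estimates.

## 3 Convergence of Practical Pro-KLShampoo

### 3.1 Alignment after whitening

The complement step orthogonalizes the whitened momentum, but descent depends on its inner product with the unwhitened momentum. The following claim bounds the loss. Define
$$c_{\rm NS}=\tfrac32\big(1+\sqrt{k/3^q}\big).$$
With five Newton–Schulz steps and $k\le1024$, we have $c_{\rm NS}<5$.

**Claim 1 (Alignment).** *Let $A\succ0$ have condition number at most $\varkappa$, and let $Y$ have rank at most $k$. Then $\|\mathrm{NS}(AY)\|_{\rm op}\le5/4$ and*
$$\langle Y,\mathrm{NS}(AY)\rangle\ge\frac{\|Y\|_*}{c_{\rm NS}\sqrt\varkappa}.$$

The argument behind (3) loses a factor $\varkappa=C\sqrt\Theta$ at this point. The square root in Claim 1 cannot be improved. For $A=\mathrm{Diag}(1,\varkappa)$ and $Y=(1,\varkappa^{-1/2})^\top$, the exact polar factor gives inner product $2/\sqrt{1+\varkappa}$.

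### 3.2 Convergence analysis

Let $\Lambda^L_t$ and $\Lambda^S_t$ be the largest entries of $\lambda_L$ and $\lambda_S$ at step $t$. Define
$$\delta=1-\beta,\qquad a=\frac{\alpha_{\rm kl}C^2}\delta,\qquad\rho=\frac{\eta L_{\rm op}}\delta,$$
$$\chi_t=c_{\rm NS}(C^2\Lambda_t^L)^{1/4},\qquad\kappa_t=C^2\sqrt{\Lambda^L_t\Lambda^S_t}.$$

**Theorem 1 (Convergence of practical Pro-KLShampoo).** *Assume (i)–(iii). Let $\beta\in[0,1)$ and $\eta,\alpha_{\rm kl}>0$ satisfy $a\rho\le1/8$. Then for every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\Big[\frac{\|g_tP_t\|_*}{\chi_t}+\frac a{\kappa_t}\|g_tU_t\|_F^2\Big]\le40\,\mathcal B,\tag{4}$$
*where*
$$\mathcal B=\frac{\Delta_0}{\eta T}+\rho+a\delta\sigma^2+\sqrt{k\delta}\,\sigma .$$

The proof uses only $0\prec A_t,B_t\preceq CI$, and it never treats the state as independent of the noise. It therefore also applies when the statistics absorb $G_t$ before the step, as in the idealized listing of Sun and Wei. The price is the term $a\delta\sigma^2$, which is absent from (3) and vanishes under the tuning below.

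**Calibrating $\alpha_{\rm kl}$.** The left side of (4) is linear in one part of the gradient and quadratic in the other. If $a$ were fixed, an $O(T^{-1/4})$ bound would give only $T^{-1/8}$ for $\|g_tU_t\|_F$. Taking $\alpha_{\rm kl}\propto\sqrt{1-\beta}$ balances the two parts. For example, choose
$$\delta=T^{-1/2},\qquad\eta=T^{-3/4}/L_{\rm op},\qquad\alpha_{\rm kl}=T^{-1/4}/(8C^2).$$
Under the bounded-gradient assumption of (3), $\chi_t$ and $\kappa_t$ are bounded by constants. Then (4) gives $\frac1T\sum_{t<T}\mathbb E\,\mathcal G_t=O(T^{-1/4})$ for the unweighted measure
$$\mathcal G_t=\|g_tP_t\|_*+\|g_tU_t\|_F\ \ge\ \max\{\|g_t\|_F,\ \|g_t\|_*/\sqrt r\}.$$

The next theorem removes the bounded-gradient assumption. For a target accuracy $\epsilon>0$, put $\bar\sigma^2=\sigma^2+\epsilon^2$ and
$$\kappa_L=1+\frac{C^4\bar\sigma^2}n,\qquad\kappa_S=1+\frac{C^4\bar\sigma^2}m,$$
$$\kappa=\sqrt{\kappa_L\kappa_S},\qquad\chi=c_{\rm NS}\kappa_L^{1/4},\qquad\omega=\kappa+\chi^2 .$$

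**Theorem 2 (Complexity under bounded variance).** *Assume (i)–(iii). Fix $\zeta\in(0,1)$, and let $\theta=\zeta^2/25000$ and $t_0=\lceil\log(C^2\lambda_0)/(1-\beta_2)\rceil$. Choose*
$$\frac1\delta=\frac1{1-\beta_2}+\frac{(\kappa+k\chi^2)\sigma^2}{\theta^2\epsilon^2},\qquad\eta=\frac{\theta\chi\epsilon\delta}{8\omega L_{\rm op}},\qquad\alpha_{\rm kl}=\frac{\omega\delta}{C^2\chi\epsilon}.$$
*Then $\frac1T\sum_{t<T}\Pr(\mathcal G_t>\epsilon)\le\zeta$ whenever*
$$T\ge\frac{8\omega\Delta_0L_{\rm op}}{\theta^2\epsilon^2}\Big(\frac1{1-\beta_2}+\frac{(\kappa+k\chi^2)\sigma^2}{\theta^2\epsilon^2}\Big)+\frac{3t_0}\zeta.\tag{5}$$

Thus a uniformly chosen iterate is $\epsilon$-stationary with probability at least $1-\zeta$ after $O(\epsilon^{-4})$ steps. If $\sigma=0$, then $O(\epsilon^{-2})$ steps suffice, whereas (3) needs order $\epsilon^{-4}$ steps for the subspace gradient even without noise.

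In high dimension, Zhang and Lin (2026) show that every method using only stochastic gradients needs $\Omega(m\Delta_0L_{\rm op}\sigma^2\epsilon^{-4})$ queries to bring the expected nuclear norm of the gradient below $\epsilon$. The leading term of (5) has this order when $C^4\bar\sigma^2\le m$, $3^q\ge k$, and $r$ is bounded. Practical clip thresholds are much larger, and (5) then grows as $C^8$. We show next that this growth is a property of the algorithm.

### 3.3 A matching lower bound

Call the initial state *aligned* if $U=[e_1,\dots,e_r]$, $Q_L=I$, $Q_S=I$, and $L,S$ are diagonal and positive definite.

**Theorem 3 (Lower bound for every tuning).** *Fix $16\le m\le n$, $1\le r\le n/2$, $\beta_2\in[\frac12,1)$, any $q$ and $\tau$, and an aligned initial state. Fix $\Delta_0,L_{\rm op},\sigma,C>0$ with*
$$\kappa_0:=C^4\sigma^2/\sqrt{mn}\ge10^5 .$$
*There is $\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$, all $\eta>0$, $\beta\in[0,1)$, $\alpha_{\rm kl}\ge0$, and all*
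$$T\le T_*:=10^{-14}\,\kappa_0^2\,\Delta_0L_{\rm op}\sigma^2\epsilon^{-4},$$
*there are a convex $f$ and stochastic gradients satisfying (i)–(iii) such that*
$$\frac1T\sum_{t<T}\Pr(\|g_t\|_F>\epsilon)\ge\frac34 .$$

The hard function depends on a single entry of $W$. Noise placed elsewhere in that entry's row and column inflates both of its eigenvalue estimates, which divides its effective step size by about $\kappa_0$. When this noise stops, the estimates return to the floor. The oracle can therefore slow the iterate when the momentum points downhill and release it when the momentum points uphill.

Let $T(\epsilon)$ be the least $T$ for which some choice of $(\eta,\beta,\alpha_{\rm kl})$ guarantees $\frac1T\sum_{t<T}\Pr(\|g_t\|_F>\epsilon)\le\frac12$ on every problem satisfying (i)–(iii).

**Corollary 1 (Tight complexity).** *In the setting of Theorem 3, suppose also that $C^2\sigma\ge\max\{\sqrt n,\ \sqrt m\,k(1+k/3^q)\}$. Then for all sufficiently small $\epsilon$,*
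$$T(\epsilon)=\Theta\Big(\frac{C^8\sigma^6\Delta_0L_{\rm op}}{mn\,\epsilon^4}\Big),$$
*with absolute implied constants. The same holds with $\mathcal G_t$ in place of $\|g_t\|_F$.*

*Proof.* For $\epsilon\le\sigma$, the hypothesis gives $\kappa\le3\kappa_0$ and $k\chi^2\le8\kappa_0$. Apply Theorem 2 with $\zeta=1/2$, Theorem 3, and $\mathcal G_t\ge\|g_t\|_F$. ∎

For a $768\times3072$ layer with $r=128$, $q=5$, and $C=768$, the conditions on $C^2\sigma$ hold once $\sigma\ge0.16$.

## 4 Conclusion

With momentum and mixing weight tuned to the target accuracy, practical Pro-KLShampoo has no noise floor and attains the $\epsilon^{-4}$ rate under bounded variance. For large clip thresholds, we have determined its worst-case complexity up to absolute constants in every parameter.

**Limitations.** We use the two-sided smoothness assumption (ii) and omit weight decay. Without bounded gradients, the unweighted guarantee holds in probability rather than in expectation. The lower bound concerns constant hyperparameters and small $\epsilon$. Its noise depends on the history, as (iii) allows, so it does not describe typical training. We have not shown that the term $k\chi^2$ in (5) is tight for intermediate $C$, and we have not optimized numerical constants.

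## Appendix A. Related work

**Momentum and orthogonalization.** We split the momentum error into initialization, drift, and noise following Cutkosky and Mehta (2020). Choudhury et al. (2026), Peng et al. (2026), Wang et al. (2026), and Zhang and Lin (2026) analyze Muon with inexact orthogonalization. Some of these results allow heavy-tailed noise, which we do not treat. Peng et al. control Muon's polynomial through an invariant interval, and Appendix B does the same. The square root in Claim 1 is a matrix form of the classical Kantorovich inequality.

**Preconditioned and subspace methods.** Guo et al. (2021) use long momentum to handle a bounded preconditioner that is correlated with the noise. Our treatment of the subspace step builds on that idea. Li et al. (2026) and Sun, Li and Lin (2026) prove $T^{-1/4}$ rates for Shampoo and SOAP-type methods, whose statistics are not coupled as in (2). Yang et al. (2026) analyze subspace Muon with a residual correction, using a predictable basis that is fixed during each stage. We know of no earlier guarantee for Pro-KLShampoo without a noise floor.

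**Lower bounds.** Arjevani et al. (2023) and Zhang and Lin (2026) give algorithm-independent bounds, which cannot detect the role of $C$. Rare large samples are a familiar cause of failure for Adam and sign methods (Reddi et al., 2018; Karimireddy et al., 2019), and Case 1 below adapts that idea. Tuning-dependent hard instances, ramp-shaped objectives, and predictable oracles that deliver shocks appear in lower bounds for adaptive methods (Crawshaw and Liu, 2025; Kim, 2026; arXiv:2612.33258). Our construction adds control of the coupled Kronecker factors through entries on which the loss does not depend.

## Appendix B. Proof of Claim 1 (alignment)

**The scalar map.** Let $\wp$ be Muon's polynomial. On $(0,0.3]$, the ratio $\wp(x)/x$ is decreasing and exceeds $3$. The positive critical points of $\wp$ are $0.5545\ldots$ and $1.0501\ldots$, with values $1.202\ldots$ and $0.681\ldots$. Also $\wp(0.3)=0.909\ldots$ and $\wp(5/4)=1.179\ldots$. Hence $\min(3x,\frac23)\le\wp(x)\le\frac54$ on $[0,\frac54]$. By induction on $q$,
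$$\tfrac23x\le\tfrac23\min(1,3^qx)\le\phi(x)\le\tfrac54\qquad(0<x\le1).\tag{6}$$
These inequalities also hold for $q=\infty$. The last one gives the operator-norm bound.

**The inner product.** Assume $Y\ne0$. Since $\mathrm{NS}$ is scale invariant, we may take $I\preceq A^{-1}\preceq\varkappa I$. Let $X=AY=\sum_is_iu_iv_i^\top$ be a compact SVD. Put $x_i=s_i/\|X\|_F$ and $w_i=u_i^\top A^{-1}u_i\ge1$. Then
$$d:=\langle Y,\mathrm{NS}(X)\rangle=\sum_is_i\phi(x_i)w_i .$$
Since $A^{-2}\preceq\varkappa A^{-1}$,
$$\|Y\|_*\le\sum_is_i\|A^{-1}u_i\|_2\le\sqrt\varkappa\sum_is_i\sqrt{w_i}.$$

By (6), the indices with $3^qx_i\ge1$ contribute at most $\frac32d$ to the last sum. Also by (6), $\|X\|_F=\sum_is_ix_i\le\frac32d$. Over the remaining indices, Cauchy–Schwarz gives
$$\sum s_i\sqrt{w_i}\le\Big(k\|X\|_F\sum s_ix_iw_i\Big)^{1/2}\le\Big(k\cdot\tfrac32d\cdot\tfrac32\,3^{-q}d\Big)^{1/2}=\tfrac32d\sqrt{k/3^q}.$$
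Adding the two contributions gives $\|Y\|_*\le c_{\rm NS}\sqrt\varkappa\,d$. ∎

## Appendix C. Proofs for §3.2

**Notation.** Sums over $t$ run over $0\le t<T$, and $\mathrm{avg}\,X_t=\frac1T\sum_t\mathbb EX_t$. Let $H_t=\delta\hat G_t$. Write (1) as $W_{t+1}=W_t-\eta D_t$, where
$$D_t=D_t^\parallel+D_t^\perp,\qquad D_t^\parallel=\tfrac a{C^2}A_tH_tU_tB_tU_t^\top,\qquad D_t^\perp=\mathrm{NS}(A_tH_tP_t).$$
Put $d_t^\parallel=\langle H_t,D_t^\parallel\rangle$ and $d_t^\perp=\langle H_t,D_t^\perp\rangle$.

### C.1 Proof of Theorem 1

**Step 1: the two directions.** The map $X\mapsto A_tXB_t/C^2$ is self-adjoint with spectrum in $[1/\kappa_t,1]$. Therefore
$$\|D_t^\parallel\|_F^2\le a\,d_t^\parallel,\qquad\frac a{\kappa_t}\|H_tU_t\|_F^2\le d_t^\parallel.\tag{7}$$

The matrix $D_t^\perp=D_t^\perp P_t$ has rank at most $k$, and $A_t$ has condition number at most $C\sqrt{\Lambda^L_t}$. Claim 1 and the identity $D_t^\parallel(D_t^\perp)^\top=0$ give
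$$\frac{\|H_tP_t\|_*}{\chi_t}\le d_t^\perp,\qquad\|D_t^\perp\|_F\le\tfrac54\sqrt k,\qquad\|D_t\|_{\rm op}^2\le a\,d_t^\parallel+\tfrac{25}{16}.\tag{8}$$

**Step 2: the momentum error.** Unrolling the momentum gives $H_t=\sum_{s\le t}\nu_{t-s}G_s$, where $\nu_0=1-\beta^2$ and $\nu_j=\delta\beta^{j+1}$ for $j\ge1$. These weights satisfy $\sum_{j\le i}\nu_j=1-\beta^{i+2}$ and $\sum_j\nu_j^2\le\nu_0\le2\delta$.

With $g_{-1}=0$, summation by parts gives $H_t=g_t+Z_t+E_t$, where
$$Z_t=\sum_{s\le t}\nu_{t-s}(G_s-g_s),\qquad E_t=-\sum_{s\le t}\beta^{t-s+2}(g_s-g_{s-1}).$$
By (iii), $\mathbb E\|Z_t\|_F^2\le2\delta\sigma^2$. By (ii),
$$\|E_t\|_*\le\beta^t\|g_0\|_*+\eta L_{\rm op}\sum_{s<t}\beta^{t-1-s}\|D_s\|_{\rm op}.$$

Assumption (ii) implies
$$f(W')\le f(W)+\langle\nabla f(W),W'-W\rangle+\tfrac{L_{\rm op}}2\|W'-W\|_{\rm op}^2 .$$
Minimizing over $W'$ at $W=W_0$ gives $\|g_0\|_*^2\le2L_{\rm op}\Delta_0$. Young's convolution inequality now yields
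$$\frac1\rho\sum_t\|E_t\|_*^2\le\frac{4\Delta_0}\eta+2\rho\sum_t\|D_t\|_{\rm op}^2.\tag{9}$$

**Step 3: descent.** Sum the quadratic upper bound along the iterates and use $\eta L_{\rm op}\le\rho$:
$$\sum_t(d_t^\parallel+d_t^\perp)\le\frac{\Delta_0}\eta+\sum_t\Big(\frac\rho2\|D_t\|_{\rm op}^2+\langle E_t,D_t\rangle+\langle Z_t,D_t\rangle\Big).$$
We have $\langle E_t,D_t\rangle\le\|E_t\|_*^2/(4\rho)+\rho\|D_t\|_{\rm op}^2$. By (9), the right side is therefore at most
$$\frac{2\Delta_0}\eta+\sum_t\big(2\rho\|D_t\|_{\rm op}^2+\langle Z_t,D_t\rangle\big).$$
By (7), (8), and $a\rho\le1/8$,
$$2\rho\|D_t\|_{\rm op}^2\le\tfrac14d_t^\parallel+\tfrac{25}8\rho,\qquad\langle Z_t,D_t\rangle\le\tfrac14d_t^\parallel+a\|Z_t\|_F^2+\tfrac54\sqrt k\|Z_t\|_F.$$

These inequalities hold on every sample path. Move the $d_t^\parallel$ terms to the left and take expectations. This gives the first bound below, and the other two follow from (8) and (9):
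$$\mathrm{avg}\big(\tfrac12d_t^\parallel+d_t^\perp\big)\le4\mathcal B,\qquad\rho\,\mathrm{avg}\|D_t\|_{\rm op}^2\le3\mathcal B,\qquad\tfrac1\rho\,\mathrm{avg}\|E_t\|_*^2\le10\mathcal B.\tag{10}$$

**Step 4: from momentum to gradient.** Since $\chi_t,\kappa_t\ge1$, the bounds (7) and (8) imply
$$\frac{\|g_tP_t\|_*}{\chi_t}\le d_t^\perp+\sqrt k\|Z_t\|_F+\frac\rho2+\frac{\|E_t\|_*^2}{2\rho},$$
$$\frac a{\kappa_t}\|g_tU_t\|_F^2\le3d_t^\parallel+3a\|Z_t\|_F^2+\frac{3\|E_t\|_*^2}{8\rho}.$$
Add these and average. By (10), the $d_t$ terms contribute at most $24\mathcal B$ and the $E_t$ terms at most $9\mathcal B$. The remaining terms contribute at most $6\mathcal B$. This proves (4). ∎

### C.2 Proof of Theorem 2

The weights in (4) can be small, but only when the current gradient or the recent noise and drift are large. A large gradient compensates for its own small weight, and Markov's inequality handles the rest.

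**Step 1: the tuning.** The chosen parameters give $a=\omega/(\chi\epsilon)$, $a\rho=\theta/8$, and $\rho\le\theta\epsilon/(8\chi)$. Under (5), each of the four terms of $\mathcal B$ is at most $\theta\epsilon/\chi$. Multiplying (4) by $\chi/\epsilon$ gives
$$\mathrm{avg}\,Y_t\le160\,\theta,\qquad Y_t:=\frac\chi{\chi_t}\frac{\|g_tP_t\|_*}\epsilon+\frac\omega{\kappa_t}\frac{\|g_tU_t\|_F^2}{\epsilon^2}.\tag{11}$$

**Step 2: the eigenvalue estimates.** Because of the floor, every target of $\lambda_L$ is at most $C^2\|G_t\|_{\rm op}^2/n$. Every target of $\lambda_S$ is at most $C^2\|G_t\|_{\rm op}^2/m$. Induction on (2) gives
$$C^2\Lambda_t^L\le1+C^2\lambda_0\beta_2^t+\frac{C^4\Gamma_t^2}n,\qquad\Gamma_t^2:=(1-\beta_2)\sum_{s<t}\beta_2^{t-1-s}\|G_s\|_{\rm op}^2.\tag{12}$$
The same bound holds for $\Lambda^S_t$ with $m$ in place of $n$. For $t\ge t_0$, we have $C^2\lambda_0\beta_2^t\le1$.

Write $G_s=g_t+(G_s-g_s)-\sum_{j=s}^{t-1}(g_{j+1}-g_j)$. Minkowski's inequality gives $\Gamma_t\le\|g_t\|_{\rm op}+V_t+V_t'$, where
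$$V_t^2=(1-\beta_2)\sum_{s<t}\beta_2^{t-1-s}\|G_s-g_s\|_F^2,\qquad V_t'=\eta L_{\rm op}\sum_{j<t}\beta_2^{(t-1-j)/2}\|D_j\|_{\rm op}.$$
By (iii), $\mathbb EV_t^2\le\sigma^2$. Since $1-\sqrt{\beta_2}\ge\delta/2$, Young's inequality and (10) give
$$\mathrm{avg}\,V_t'^2\le4\rho^2\,\mathrm{avg}\|D_t\|_{\rm op}^2\le12\rho\mathcal B\le\epsilon^2 .$$
Hence $R_t:=(V_t^2+V_t'^2)/\bar\sigma^2$ satisfies $\mathrm{avg}\,R_t\le1$.

**Step 3: removing the weights.** Suppose $t\ge t_0$ and $\mathcal G_t=x\epsilon$ with $x>1$. Then $\Gamma_t^2\le3x^2\bar\sigma^2(1+R_t)$. By (12),
$$\kappa_t\le3x^2(1+R_t)\kappa,\qquad\chi_t\le3x(1+R_t)\chi.$$
At least one of $\|g_tP_t\|_*$ and $\|g_tU_t\|_F$ is at least $x\epsilon/2$. In either case $Y_t\ge1/(12(1+R_t))$.

Split according to whether $R_t>3/\zeta$, and apply Markov's inequality twice. With (11),
$$\frac1T\sum_t\Pr(\mathcal G_t>\epsilon)\le\frac{t_0}T+\frac\zeta3+12\Big(1+\frac3\zeta\Big)160\,\theta\le\zeta.\qquad∎$$

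### C.3 Without re-orthonormalizing $Q_S$

If $Q_S\leftarrow O^\top Q_S$ is applied literally, then $\|Q_S\|_{\rm op}\le1$ always holds. However, $Q_S$ is guaranteed to be orthogonal only at $t=0$ and just after a refresh. In $\Delta_L$, the matrix $B^2$ is then replaced by $Q_S\mathrm{Diag}(\lambda_S)^{-1}Q_S^\top\preceq C^2I$.

We still have $0\preceq B_t\preceq CI$, so (10) and (12) are unchanged. Orthogonality is used only for the second inequality in (7). Theorems 1 and 2 therefore hold with their sums restricted to the steps at which $Q_S$ is guaranteed to be orthogonal. There are at least $T/\tau$ such steps, so an iterate drawn uniformly from them fails with probability at most $\tau\zeta$. Theorem 3 is unaffected, because $O=I$ throughout its proof.

## Appendix D. Proof of Theorem 3 (lower bound)

All $O(\cdot)$ and $o(\cdot)$ statements refer to $\epsilon\to0$. They are uniform in $\eta,\beta,\alpha_{\rm kl}$ and in $T\le T_*$. We take $\epsilon$ sufficiently small throughout.

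### D.1 The objective

Put $h=2\epsilon$ and $w_c=h/L_{\rm op}$. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(w)=\max\{-h,\min\{h,L_{\rm op}w\}\}$. We use
$$f(W)=\psi\big(w_0+(W-W_0)_{1j}\big),\qquad0<w_0\le\Delta_0/h,$$
with $j=n$ in Case 1 and $j=1$ in the other cases. This function is convex and satisfies (i) and (ii).

Let $w_t$ be the argument of $\psi$ at step $t$. Then $\|g_t\|_F=2\epsilon$ whenever $|w_t|\ge w_c$. Let $z_t,u_t,\hat u_t$ be the $(1,j)$ entries of $G_t,M_t,\hat G_t$, so that
$$u_t=\beta u_{t-1}+z_t,\qquad\hat u_t=z_t+\beta u_t=(1+\beta)z_t+\beta^2u_{t-1}.$$

### D.2 Steering the preconditioner

Let $x_t,y_t$ be the first entries of $\lambda_L,\lambda_S$. Put
$$p_t=\frac c{\sqrt{x_ty_t}}\in(0,1],\qquad\gamma=\eta\alpha_{\rm kl}C^2 .$$
An *entry sample* is a matrix $ze_1e_1^\top$. A *steering sample* is
$$\pm\big(\sigma_1e_1e_n^\top+\sigma_2ve_1^\top\big)$$
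with an independent fair sign, where
$$v=\frac1{\sqrt{m-1}}\sum_{i\ge2}Q_Le_i,\qquad\sigma_1^2=\min\Big\{\frac{\sigma^2}8,\,2ncx_t\Big\},\qquad\sigma_2^2=\min\Big\{\frac{\sigma^2}8,\,2mcy_t\Big\}.$$
A steering sample has mean zero and squared Frobenius norm at most $\sigma^2/4$.

**Lemma 1 (Steering).** *Suppose every $G_t$ is either a steering sample or an entry sample with $|z|\le\epsilon^{-2}$. Then steering samples have $z_t=0$, and*
$$w_{t+1}=w_t-\gamma p_t\hat u_t.\tag{13}$$
*Moreover, there is a deterministic $J=O(\log(1/\epsilon))$ such that:*

- *(a) $p_t=1$ if the preceding $J$ samples were entry samples with $|z|\le c/2$;*
- *(b) $p_t\le16/\kappa_0$ if the preceding $J$ samples were steering samples.*

*Proof.* We first show by induction that the following structure persists:

- $U=[e_1,\dots,e_r]$, $Q_S=I$, and $Q_Le_1=e_1$;
- $S$ is diagonal and positive definite;
- $L$ is positive definite and block diagonal with respect to $\mathbb Re_1\oplus e_1^\perp$.

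Given this structure, $v\perp e_1$ and $A$ is block diagonal. For either type of sample, $\Delta_L$ is block diagonal and $G^\top A^2GU$ is a nonnegative multiple of $e_1e_1^\top$. So $S$ stays diagonal, and the tracking matrix equals $U$ times a positive diagonal matrix. Thus $U_+=U$. The QR refreshes also preserve the structure. Finally, the complement step has zero first column, which gives (13).

By (2), an estimate $\lambda$ whose targets are at most $c/2$ for $i$ consecutive steps is at most $\max\{c,\ c/2+\beta_2^i\lambda\}$ afterwards. All estimates are $O(\epsilon^{-4})$, because all targets are. An entry sample with $|z|\le c/2$ gives $x_t$ and $y_t$ targets at most $z^2/c\le c/2$. This proves (a).

For (b), consider the auxiliary estimates $\mu_\perp$ and $\lambda_{L,i}$, $i\ge2$. Entry samples give them target zero. Steering samples give them targets at most
$$\frac{\sigma_1^2}{m(n-r)\,x_t/2}\le\frac{8c}m\le\frac c2\qquad\text{and}\qquad\frac{\sigma_2^2}{n(m-1)y_t}\le\frac c2,$$
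respectively. The denominator $x_t/2\le x_{t+1}$ covers both update orders. So after $O(1)$ steps, the auxiliary estimates equal $c$ permanently.

From then on, a steering sample gives $x_t$ the target $\sigma_1^2/(nc)=\min\{2x_t,x_*\}$, where $x_*=C^2\sigma^2/(8n)$. While $x_t<x_*/2$, each steering step multiplies $x_t$ by $2-\beta_2$. Once $x_t\ge x_*/2$, steering steps keep it at least $x_*/2$. The same holds for $y_t$ with $y_*=C^2\sigma^2/(8m)$. After $O(1)$ steering steps we therefore have $p_t\le2c/\sqrt{x_*y_*}=16/\kappa_0$. ∎

**Fast and slow steps.** Put $\pi=\epsilon^{1/10}$ and $N=\lceil\epsilon^{-1/5}\rceil$. Let $b_t$ be independent Bernoulli$(\pi)$ variables.

- A *fast step* returns the exact gradient.
- A *slow step with mean $\varphi$* returns $(\varphi/\pi)e_1e_1^\top$ if $b_t=1$, and a steering sample otherwise.

Unless stated otherwise, $\varphi=\psi'(w_t)$, so slow steps are unbiased. If $|\varphi|\le2h$, a slow step has second moment at most $\sigma^2/4+o(1)$.

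Let $\mathcal E$ be the event that
$$|I|/2\le\sum_{t\in I}b_t/\pi\le2|I|$$
for every integer interval $I\subset[0,T+N)$ with $|I|\ge N$. Chernoff's inequality gives $\Pr(\mathcal E^c)\le2(T+N)^2e^{-\pi N/8}=o(1)$.

Write $|I|_N=\max\{|I|,N\}$. On $\mathcal E$, every interval $I\subset[0,T)$ satisfies $\sum_Ib_t/\pi\le2|I|_N$. If $I$ consists of slow steps, Lemma 1(b) applies to all but $J(1+\sum_Ib_t)$ of them. Since $J=o(N)$ and $J\pi=o(1)$,
$$\sum_{t\in I}p_t\le\frac{16|I|}{\kappa_0}+J\big(1+2\pi|I|_N\big)\le\frac{17|I|_N}{\kappa_0}.\tag{14}$$

### D.3 Case analysis

Put $K_1=120^2$ and $\delta_*=2\cdot10^5h^2/(\kappa_0\sigma^2)$. The following five cases cover every tuning.

#### Case 1: short memory

Suppose $\delta\ge\epsilon$. Here we exploit the bias of the complement step.

Take $j=n$, $w_0=w_c$, and $\pi_0=4h^2/\sigma^2$. Let $b'_t$ be independent Bernoulli$(\pi_0)$ variables, and return
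$$G_t=\psi'(w_t)\,(2b'_t/\pi_0-1)\,e_1e_n^\top .$$
This satisfies (iii). Since $G_tU=0$ and $\Delta_L$ is a multiple of $e_1e_1^\top$, the state stays aligned. Hence
$$w_{t+1}=w_t-\eta\,\phi(1)\,\mathrm{sign}(\hat u_t).$$

Let $J_0=\lceil\delta^{-1}\log(4/\pi_0)\rceil$. Suppose $w_s\ge w_c$ for all $s\le t$, and $b'_s=0$ for all $s\ge0$ with $t-J_0<s\le t$. If $t<J_0$, then every $z_s$ equals $-h$, so $\hat u_t<0$. Otherwise the older samples have total weight at most $\beta^{J_0}\le\pi_0/4$ in $\delta\hat u_t$. In that case $\delta\hat u_t\le h(-\frac34+\frac12)<0$. Either way, step $t$ increases $w$.

Sample means form a reverse martingale, so Doob's maximal inequality gives
$$\Pr\Big(\sup_{t\ge1}\frac1t\sum_{s<t}b'_s\ge\frac1{2J_0}\Big)\le2J_0\pi_0=o(1).$$
Outside this event, we show $w_t\ge w_c$ by induction on $t$. At most $J_0\sum_{s<t}b'_s<t/2$ of the first $t$ steps fail to increase $w$. All nonzero steps have the same length, so $w_t\ge w_0=w_c$.

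This case uses bounded samples and works for every $T$. It therefore also shows that a noise floor is unavoidable at any fixed $\beta$, including in the setting of (3).

#### Case 2: very large steps

Suppose $\gamma L_{\rm op}\ge\sqrt\epsilon$. Take $w_0=w_c$ and $\varrho=\min\{\sigma,c/4\}$. Return the entry sample with $z_t=\psi'(w_t)+\xi_t$, where the $\xi_t$ are independent and uniform on $[-\varrho,\varrho]$.

Then $x_t,y_t\le\lambda_0$, so $p_t\ge c/\lambda_0$. Given $\mathcal F_t$, (13) makes $w_{t+1}$ uniform on an interval of length at least $2\gamma p_t\varrho$. Therefore
$$\Pr(|w_{t+1}|<w_c)\le\frac{h\lambda_0}{c\varrho\,\gamma L_{\rm op}}=O(\sqrt\epsilon).$$

#### Case 3: sustained oscillation

Suppose $\delta<\epsilon$ and $K_1\delta^2\le\gamma L_{\rm op}<\sqrt\epsilon$. Put $\ell=\lceil2/\sqrt{\gamma L_{\rm op}}\rceil$ and $R=\gamma h\ell^2$. Then
$$N,J=o(\ell),\qquad\ell\delta\le1/40,\qquad4w_c\le R\le9w_c .$$

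Start from $w_0=w_c+R/2$. In a *positive round*, the oracle takes slow steps until $w_t<w_c$, and then takes $\ell$ fast steps. A *negative round* is the mirror image. The rounds alternate, beginning with a positive one.

Work on $\mathcal E$. Suppose a positive round starts at time $t_1$ with
$$w_{t_1}\ge w_c+R/2,\qquad u_{t_1-1}\le0,\tag{15}$$
as the first round does. Suppose its fast phase starts at time $t_2<T$. We show that $t_2-t_1\ge20\ell$, and that the next round satisfies the mirror image of (15).

*The slow phase.* On $[t_1,t_2)$ we have $z_t=hb_t/\pi\ge0$. Let $t'$ be the first time in this interval with $\hat u_{t'}>0$. It exists because $w$ decreases over the phase, and it satisfies $w_{t'}\ge w_{t_1}$.

We have $u_{t'-1}\le0$, either by (15) or because $\hat u_{t'-1}\le0$. From $\hat u_{t'}>0$ we also get $u_{t'-1}\ge-2h/(\pi\beta^2)\ge-Nh$.

On $I=[t',t_2)$ it follows that $\hat u_t\le2\sum_Iz_s\le4h|I|_N$. By (13) and (14),
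$$R/2\le w_{t'}-w_{t_2}\le68\,\gamma h\,|I|_N^2/\kappa_0 .$$
Thus $|I|_N\ge\ell\sqrt{\kappa_0/136}\ge20\ell$, and so $|I|\ge20\ell$. Using the last $20\ell$ steps of $I$ and $\beta^{20\ell}\ge\frac12$,
$$u_{t_2-1}\ge-Nh+\tfrac12\cdot10\ell h\ge4\ell h .$$

*The fast phase.* Here $|z_t|\le h$. Hence $u_t\ge(4\beta^\ell-1)\ell h\ge2.9\,\ell h$ and $\hat u_t\ge2\ell h$ throughout the phase. By Lemma 1(a),
$$w_{t_2+\ell}\le w_c-2\gamma\ell h(\ell-J)\le w_c-R\le-w_c-R/2 .$$
Together with $u_{t_2+\ell-1}\ge0$, this is the mirror image of (15).

By induction, every fast phase is preceded by at least $20\ell$ slow steps. Each slow step has $|w_t|\ge w_c$. So on $\mathcal E$, at least a fraction $20/21$ of the first $T$ iterates have gradient norm $2\epsilon$.

#### A momentum bound for the last two cases

It remains to treat $\delta<\epsilon$ and $\gamma L_{\rm op}<K_1\delta^2$. We take $w_0=\Delta_0/h$.

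Apart from the negative spikes of Case 5, every sample below satisfies $z_t\le h(1+2b_t/\pi)$. Divide the past into blocks of length $\lceil1/\delta\rceil\ge N$. On $\mathcal E$, the total contribution of these samples to $\hat u_t$ is at most
$$\frac{3h}\pi+\frac{5h\lceil1/\delta\rceil}{1-e^{-1}}\le\frac{9h}\delta=:\bar u.\tag{16}$$

#### Case 4: slow progress

Suppose in addition that $\delta\le\delta_*$. Use only slow steps. On $\mathcal E$, (13), (14), and (16) give, for all $t\le T$,
$$w_0-w_t\le\frac{17\gamma\bar u\,T_*}{\kappa_0}\le\frac{153K_1\delta_*hT_*}{L_{\rm op}\kappa_0}\le\frac{\Delta_0}{2h}.$$
Hence $w_t\ge w_c$ throughout.

#### Case 5: uphill drift

Suppose instead that $\delta>\delta_*$. Put $\pi_1=68\delta/\kappa_0$ and $\ell=\lfloor1/(2\delta)\rfloor$. The oracle repeats the following *trial*, with fresh independent randomness each time.

- With probability $\pi_1$, it returns the *spike* $-4\bar u\,e_1e_1^\top$ and then takes $\ell-1$ fast steps. These $\ell$ steps form an *excursion*.
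- Otherwise, it takes one slow step with mean $\varphi=(\psi'(w_t)+4\pi_1\bar u)/(1-\pi_1)$.

*The oracle is admissible.* The samples are unbiased. Since $4\pi_1\bar u=2448h/\kappa_0$, we have $|\varphi|\le2h$. The spike contributes
$$16\pi_1\bar u^2=\frac{88128\,h^2}{\kappa_0\delta}\le\frac{\sigma^2}2$$
to the second moment, so (iii) holds. A spike has size $O(1/\epsilon)$, so Lemma 1 applies.

*The iterate does not descend.* Work on $\mathcal E$. During an excursion, (16) and $\beta^\ell\ge\frac12$ give $\hat u_t\le\bar u-2\bar u=-\bar u$. So no step of an excursion decreases $w$. By Lemma 1(a), a complete excursion increases $w$ by at least
$$\gamma\bar u(\ell-J-1)\ge\gamma\bar u/(3\delta).$$

Let $\mathsf S_t$ be the number of spikes, and $\mathsf T_t$ the number of trials begun, before time $t$. The slow steps form at most $\mathsf S_t+1$ intervals, of total length at most $\mathsf T_t$. By (14), (16), and $N\delta=o(1)$,
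$$w_t-w_0\ge\gamma\bar u\Big[\frac{\mathsf S_t-1}{3\delta}-\frac{17}{\kappa_0}\big(\mathsf T_t+(\mathsf S_t+1)N\big)\Big]\ge\frac{\gamma\bar u}{4\delta}\big(\mathsf S_t-\pi_1\mathsf T_t-2\big).$$

The process $\mathsf S_t-\pi_1\mathsf T_t$ is a martingale with variance at most $\pi_1T=O(\epsilon^{-3})$. By Doob's inequality, with probability $1-o(1)$ its absolute value stays below $\epsilon^{-7/4}$ up to time $T$. Also
$$\frac{\gamma\bar u}{4\delta}\le\frac{9K_1h}{4L_{\rm op}}=O(\epsilon).$$
So with probability $1-o(1)$, for all $t\le T$,
$$w_t\ge\frac{\Delta_0}{2\epsilon}-O(\epsilon^{-3/4})\ge w_c .$$

#### Combining the cases

In every case, $\frac1T\sum_{t<T}\Pr(\|g_t\|_F>\epsilon)\ge\frac{20}{21}-o(1)$. This exceeds $3/4$ for small $\epsilon$, which proves Theorem 3. ∎
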